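\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\fc}{\mathrm{fc}}

\title{The Accuracy Gained by Ablated Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input dropout, cutout and random erasing train a model on inputs with parts removed at random. For linear classifiers on topic-model data, Wager, Fithian, Wang and Liang showed that this improves the \emph{exponent} of the error: an error of $\eps$ under dropout at rate $\lambda$ becomes roughly $\eps^{1/(1-\lambda)}$, plus an additive term, on clean inputs. We prove that the same exponent can be obtained from every model, including networks of any depth, with no additive term. The only assumption is that the features are independent given a latent topic. The bound does not depend on the dimension and is optimal up to a logarithmic factor. It is attained by a new prediction rule, the \emph{Tilted Vote}, which attributes the model's disagreements to its features. Neither a single forward pass nor a majority vote attains it in general.

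For dependent features whose contribution covariances are bounded by a parameter $\omega$, we obtain the exponent $1/(1-\lambda^\omega)$, which is optimal for every integer $\omega$. We also find the optimal exponent of every fixed distribution on nonempty masks. For cutout it is $1$.
\end{abstract}

\section{Motivation and Related Work}

Input dropout~\cite{dropout}, cutout~\cite{cutout} and random erasing~\cite{erasing} hide random parts of each training input. Liu, Najmi and Sundararajan~\cite{LNS} call these techniques \emph{ablated data augmentation}. They point out that invariance, the usual justification for augmentation, is a poor explanation for a procedure that throws signal away.

One explanation is that ablation acts as a penalty. For linear regression, mean ablation adds a Contribution Covariance Penalty and inverted dropout adds a modified L2 penalty~\cite{LNS}; see also~\cite{WWL}. For deep networks, \cite{LNS} replaces contributions by attributions and observes the same trends in experiments. Other work on networks bounds their capacity~\cite{GZ,ABMS} or studies their training dynamics~\cite{MA,CMY}.

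A much larger effect is known for linear classifiers. Wager, Fithian, Wang and Liang~\cite{WFWL} call it \emph{altitude training}. In a Poisson topic model, a linear classifier with error $\eps$ under dropout at rate $\lambda$ has clean error $\tilde O(\eps^{1/(1-\lambda)}+\zeta)$. Here $\zeta$ is a Berry--Esseen term, of order $(\text{document length})^{-1/2}$ when the weights are well balanced. Their proof approximates the linear score by a Gaussian, which cannot be done for a general network. They close by asking for extensions to other training schemes and weaker assumptions on the data. \emph{Does ablation improve the exponent of the error for deep networks? What is the best exponent, and how does it depend on the ablation technique and on the data?}

The best result we know for arbitrary models follows from the read-$k$ inequality of Gavinsky, Lovett, Saks and Srinivasan~\cite{GLSS}. With independent features, a majority vote over masks has error at most $(4\eps)^{1/(2(1-\lambda))}$. This is half of the linear exponent, and it gives no gain at the common rates $\lambda\le 1/2$.

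\subsection{Our Results}

\begin{itemize}
\item For every model and loss, the ablated objective bounds the $L^{1/(1-\lambda)}$ norm of a quantity that we call the \emph{Tilted Loss} (Theorem~\ref{thm:tail}). In this sense, ablation penalizes rare failures more heavily than their probability would suggest.

\item Our main result (Theorem~\ref{thm:main}) is that any classifier with ablated error $\eps$ on each topic yields, through the \emph{Tilted Vote}, a clean error of at most
\[
\Big(\eps\,\big(16+128\lambda^{-1}\log(1/\eps)\big)\Big)^{1/(1-\lambda)}.
\]
No prediction rule has a better exponent, and some power of the logarithm is necessary (Theorem~\ref{thm:lower}). If a class of networks of VC dimension $D$ fits the ablated distribution, then $n$ examples give an error of $\tilde O\big((D/n)^{1/(1-\lambda)}\big)$, in place of the classical $\tilde O(D/n)$ (Corollary~\ref{cor:rate}).

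\item Independence can be replaced by a one-sided bound on the Contribution Covariance Penalty of~\cite{LNS}. The exponent becomes $1/(1-\lambda^\omega)$, where $\omega$ measures the dependence (Theorem~\ref{thm:dep}).

\item Majority vote has exponent exactly $1$ for $\lambda<1/2$, and a fraction $\log 2$ of the optimal exponent as $\lambda\to1$ (Theorem~\ref{thm:maj}). For a general mask distribution, the optimal exponent is a fractional covering number (Theorem~\ref{thm:masks}). This separates dropout from cutout and cropping.
\end{itemize}

Unlike the theorem of~\cite{WFWL}, our guarantees use several forward passes at test time. Section~\ref{sec:rules} shows that the usual single pass has no such guarantee once the model has a hidden layer.

\section{Effect of Ablated Data Augmentation on Arbitrary Models}

\subsection{Ablated Data Augmentation}

An input is $x=(x_1,\dots,x_d)$. Features and labels take finitely many values, and no bound depends on how many. Logarithms are natural.

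A \textbf{mask} is the set $S\subseteq[d]$ of retained features. Unless we say otherwise, each feature is ablated independently with probability $\lambda\in(0,1)$ and retained with probability $p=1-\lambda$. A \textbf{model} is any function $h$ from the mask and the retained values to a label, and we write its output as $h(x_S)$. This covers every network applied after mean ablation or after inverted input dropout.

Each example $(X,Y)$ has an unobserved \textbf{topic} $\tau$ that determines the label $Y$. Except in Section~\ref{sec:dep}, the features are independent given $\tau$. Their distributions are arbitrary and unknown to the prediction rule. The \textbf{ablated error} on topic $\tau$ is
\[
\eps_\tau=\Pr\big(h(X_S)\ne Y\mid\tau\big).
\]
Training with ablation minimizes an empirical version of $\E\,\eps_\tau$. We say that the ablated error is at most $\eps$ if $\eps_\tau\le\eps$ for every $\tau$.

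\subsection{Tilted Loss}

An \emph{attribution} is a vector $w\in\mathbb R^d$. Write
\[
w(S)=\sum_{j\in S}w_j,\qquad \bar w(S)=w(S)-p\,w([d]),
\]
so that $\bar w(S)$ has mean zero. The \emph{cost} of $w$ is
\[
\Psi(w)=\sum_j\psi(w_j),\qquad \psi(u)=e^{-u}-1+u\ge0 .
\]
For a nonnegative function $g$ of the mask and a budget $V\in(0,\infty]$, the \emph{Tilted Loss} is
\begin{equation}\label{eq:U}
U_V(g)=\inf_{\Psi(w)\le V}\ \E_S\big[g(S)\,e^{-\bar w(S)}\big].
\end{equation}
This is a convex program in $d$ variables.

\subsection{Tilted Vote}

Let $\ell_{x,y}(S)=\mathbf 1\{h(x_S)\ne y\}$ mark the masks that vote against the label $y$. The \emph{Tilted Vote} predicts
\[
\hat y_V(x)=\arg\min_y\ U_V(\ell_{x,y}),
\]
with ties broken by a fixed rule. With no budget this would be the majority vote. With a budget, each label may discount the votes against it by blaming them on particular features.

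For example, suppose that $x_j$ has a freak value that fools the model whenever it is retained. If $p>1/2$, the majority is wrong. The true label can set $w_j=V$ and reduce its Tilted Loss to $pe^{-\lambda V}$. The wrong label would have to blame the \emph{absence} of feature $j$, and $\psi$ makes negative attributions exponentially expensive.

\subsection{Formal Results}

The proof has two halves. The true label can almost always explain away the votes against it, and two labels can never both do so. The first half rests on a pointwise form of the chain-rule proof of Shearer's lemma (see~\cite{GLSS}).

\begin{lemma}[Attributing the Loss]\label{lem:attr}
Let $X$ have a product distribution $P$, and let $S$ be independent of $X$ with any distribution. Let $g_x(S)\ge0$ depend on $x$ only through $x_S$, and put $\eps=\E\,g_X(S)$. For every distribution $Q\ll P$ there are attributions $w=w(x)$, defined on the support of $Q$, such that
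\[
w([d])=\log\frac{Q(x)}{P(x)},\qquad \E_Q\Psi(w)\le\KL(Q\|P),\qquad \E_Q\E_S\big[g_X(S)e^{-w(S)}\big]\le\eps .
\]
\end{lemma}

\begin{proof}
Let $Q_j(\cdot\mid x_{<j})$ be the law of $X_j$ under $Q$ given the earlier features. When the conditioning event is null, take it to be $P_j$. Set
\[
w_j=\log\frac{Q_j(x_j\mid x_{<j})}{P_j(x_j)} .
\]
The first claim is the chain rule. The second follows from the first and from $\E_Q e^{-w_j}\le1$. For the third, fix $S$. On the support of $Q$,
\[
Q(x)e^{-w(S)}=\prod_{j\in S}P_j(x_j)\prod_{j\notin S}Q_j(x_j\mid x_{<j}).
\]
The right side is a probability distribution on all inputs. It samples the features in order, and draws each feature in $S$ from $P_j$ regardless of the past. So $X_S$ has the same law under it as under $P$. Hence $\E_Q[g_X(S)e^{-w(S)}]\le\E_P\,g_X(S)$, and we average over $S$.
\end{proof}

\begin{theorem}[Ablated Data Augmentation as a Tail Penalty]\label{thm:tail}
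In the setting of Lemma~\ref{lem:attr}, for all $V,t>0$,
\[
\Big(\E\,U_\infty(g_X)^{1/p}\Big)^{p}\le\eps,
\qquad
\Pr\big(U_V(g_X)\ge t\big)\le\max\Big\{e^{-V/2},\ (2\eps/t)^{1/p}\Big\}.
\]
\end{theorem}

\begin{proof}
By the first claim of Lemma~\ref{lem:attr}, whenever $\Psi(w)\le V$,
\begin{equation}\label{eq:key}
\E_S\big[g_x(S)e^{-w(S)}\big]\ge\Big(\frac{P(x)}{Q(x)}\Big)^{p}U_V(g_x).
\end{equation}
Let $Z=\E\,U_\infty(g_X)^{1/p}$, which we may assume is positive. Take $Q(x)=P(x)U_\infty(g_x)^{1/p}/Z$ and $V=\infty$. The right side of \eqref{eq:key} is then $Z^p$, so $Z^p\le\eps$.

Next, suppose that the event $\{U_V(g_X)\ge t\}$ has probability $e^{-\Lambda}$ with $\Lambda<V/2$, since otherwise we are done. Let $Q$ be $P$ conditioned on this event. Then $\KL(Q\|P)=\Lambda$, so Markov's inequality gives $Q(\Psi(w)\le V)\ge1/2$. Averaging \eqref{eq:key} gives $\eps\ge\frac12\,t\,e^{-p\Lambda}$.
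\end{proof}

We turn to the second half, where the independence of the ablations matters. We tilt the measure as in classical lower bounds for hypothesis testing~\cite{SGB}, but balance it at a soft median and apply the Efron--Stein inequality. For finite $V$, put
\[
K=4+16\,pV/\lambda .
\]

\begin{lemma}[Two Attributions Overlap]\label{lem:overlap}
Let $\Psi(w),\Psi(w')\le V$, and put $a=e^{-\bar w(S)}$ and $b=e^{-\bar w'(S)}$. There is an $s\in[0,1]$ such that
\[
1\le\E_S\big[a^sb^{1-s}\big]\le K\,\E_S\Big[\frac{ab}{a+b}\Big]\le K\,\E_S\min(a,b).
\]
\end{lemma}

\begin{proof}
Write $Z_s=\E[a^sb^{1-s}]$ and $H=\E[ab/(a+b)]$. The first inequality holds for all $s$ by Jensen's inequality, and the last holds pointwise. It remains to find $s$ with $Z_s\le KH$.

Let $\mu$ be the law of the mask. Define $\nu_s=\mu\,a^sb^{1-s}/Z_s$, which is again a product measure, and $\sigma=a/(a+b)$. We have
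\[
H=Z_0\,\E_{\nu_0}\sigma=Z_1\,\E_{\nu_1}(1-\sigma).
\]
So we are done if $\E_{\nu_0}\sigma\ge1/2$ or $\E_{\nu_1}\sigma\le1/2$. Otherwise, by continuity, some $s$ has $\E_{\nu_s}\sigma=1/2$. For this $s$,
\begin{equation}\label{eq:split}
Z_s/4=Z_s\,\E_{\nu_s}[\sigma(1-\sigma)]+Z_s\,\var_{\nu_s}\sigma .
\end{equation}
The first term on the right is at most $H$, because $a^sb^{1-s}\le a+b$. For the second, the Efron--Stein inequality gives
\[
\var_{\nu_s}\sigma\le\sum_j\sum_{S\not\ni j}\nu_s(S\cup j)\,\big(\sigma(S\cup j)-\sigma(S)\big)^2 .
\]
Fix $j\notin S$, and let $a,b$ denote the values at $S$. Adding $j$ multiplies them by $\alpha=e^{-w_j}$ and $\beta=e^{-w'_j}$. Hence
\begin{align*}
Z_s\,\nu_s(S\cup j)&\le\frac p\lambda\,\mu(S)\,(a\alpha+b\beta),\\
\sigma(S\cup j)-\sigma(S)&=\frac{ab\,(\alpha-\beta)}{(a+b)(a\alpha+b\beta)} .
\end{align*}
By the AM--GM inequality, $(a+b)(a\alpha+b\beta)\ge ab(\sqrt\alpha+\sqrt\beta)^2$. Therefore
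\[
Z_s\,\nu_s(S\cup j)\big(\sigma(S\cup j)-\sigma(S)\big)^2\le\frac p\lambda\,\mu(S)\,\frac{ab}{a+b}\,\big(\sqrt\alpha-\sqrt\beta\big)^2 .
\]
Since $e^{-u/2}\ge1-u/2$, we have $(e^{-u/2}-1)^2\le\psi(u)$. Thus $(\sqrt\alpha-\sqrt\beta)^2\le2\psi(w_j)+2\psi(w'_j)$. Summing over $S$ and $j$ gives $Z_s\var_{\nu_s}\sigma\le4pVH/\lambda$. Now \eqref{eq:split} gives $Z_s\le KH$.
\end{proof}

\begin{theorem}[Altitude Training for Every Model]\label{thm:main}
For every model $h$, dimension $d$, finite budget $V>0$ and topic $\tau$,
\begin{equation}\label{eq:main}
\Pr\big(\hat y_V(X)\ne Y\mid\tau\big)\le\max\Big\{e^{-V/2},\ (4K\eps_\tau)^{1/(1-\lambda)}\Big\}.
\end{equation}
In particular, if the ablated error is at most $\eps\in(0,1)$ and $V=\frac2p\log\frac1\eps$, then
\[
\Pr\big(\hat y_V(X)\ne Y\big)\le\Big(16+\frac{128}{\lambda}\log\frac1\eps\Big)^{1/(1-\lambda)}\ \eps^{1/(1-\lambda)} .
\]
\end{theorem}

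\begin{proof}
For distinct labels $y,y'$ we have $\ell_{x,y}+\ell_{x,y'}\ge1$, and so $\ell_{x,y}\,a+\ell_{x,y'}\,b\ge\min(a,b)$. Lemma~\ref{lem:overlap} then gives
\[
U_V(\ell_{x,y})+U_V(\ell_{x,y'})\ge1/K .
\]
If the vote selects a wrong label, the Tilted Loss of the true label is therefore at least $1/(2K)$. Apply Theorem~\ref{thm:tail} conditionally on $\tau$, with $g_x=\ell_{x,Y}$ and $t=1/(2K)$.
\end{proof}

Next, we show that the bound cannot be improved beyond its logarithmic factor.

\begin{theorem}[Optimality]\label{thm:lower}
For every $\eps\in(0,1/4]$ there are a data distribution and a model with ablated error at most $\eps$, such that every classifier of clean inputs has error at least
\[
c_\lambda\,\Big(\log\frac1\eps\Big)^{\lambda/(2(1-\lambda))}\ \eps^{1/(1-\lambda)} .
\]
Here $c_\lambda>0$ depends only on $\lambda$.
\end{theorem}

\begin{proof}
We use the Gaussian calculation of~\cite{WFWL}. Let $\Phi$ be the standard normal distribution function, and choose $z$ with $\Phi(-z\sqrt p)=\eps/2$. Then $z>1$. Let $\tau=Y$ be a uniform sign, and let the $X_j$ be conditionally independent signs with mean $Yz/\sqrt d$. The model outputs the sign of the sum of the retained features.

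As $d\to\infty$, the central limit theorem shows that its ablated error tends to $\eps/2$ on each topic. The Bayes classifier is the sign of $\sum_jX_j$, and its error tends to $\Phi(-z)$. Now $\Phi(-u)\asymp u^{-1}e^{-u^2/2}$ for $u\ge1$. Up to factors depending on $\lambda$, this gives $\Phi(-z)\asymp z^{\lambda/p}\eps^{1/p}$ and $z^2\asymp\log(1/\eps)$.
\end{proof}

Combining Theorem~\ref{thm:main} with classical VC theory gives a learning rate (see Appendix~\ref{app:rate}).

\begin{corollary}[Learning Faster than $1/n$]\label{cor:rate}
Suppose that there are two labels and that every topic has probability at least $\pi>0$. Consider a class of models of VC dimension $D\ge1$, and let $\eps^*$ be the least value of $\E\,\eps_\tau$ in the class. Draw $n\ge2$ independent examples, give each one $k\ge1$ independent masks, and minimize the training error on the augmented data. With probability at least $1-\delta$, the Tilted Vote of the result with $V=\frac2p\log n$ has error at most
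\[
\left(\frac{C\log n}{\pi\lambda}\Big(\eps^*+\frac{D\log n+\log(1/\delta)}{n}\Big)\right)^{1/(1-\lambda)},
\]
where $C$ is a universal constant.
\end{corollary}

The term $\eps^*$ is the price of the destroyed signal, and it is what stops us from sending $\lambda$ to $1$. When the signal is redundant enough that $\eps^*=O(D/n)$, ablating half of the features turns the rate $D/n$ into $(D/n)^2$, up to logarithms.

\begin{remark}[Computing and applying the Tilted Vote]
\leavevmode
\begin{itemize}
\item The expectation in \eqref{eq:U} has $2^d$ terms, but a sample of $d\cdot\mathrm{polylog}(1/\eps)$ masks gives the same exponent (Appendix~\ref{app:few}).

\item Theorem~\ref{thm:main} holds in the Poisson topic model of~\cite{WFWL} (Appendix~\ref{app:poisson}). It needs neither linearity, nor balanced weights, nor long documents.

\item If the label is noisy given the topic, the theorem applies with $Y$ replaced by the most likely label of the topic. These are the quantities compared in Theorem~1 of~\cite{WFWL}.

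\item The proof also covers regression. Let $h$ be real valued, let $\ell_{x,y}(S)=(h(x_S)-y)^2$, and let $\eps_\tau$ be the ablated mean squared error. Then $\ell_{x,y}+\ell_{x,y'}\ge(y-y')^2/2$, so $(\hat y_V-Y)^2\le4K\,U_V(\ell_{X,Y})$. Hence
\[
\Pr\big((\hat y_V-Y)^2\ge t\mid\tau\big)\le\max\big\{e^{-V/2},(8K\eps_\tau/t)^{1/(1-\lambda)}\big\}.
\]
\end{itemize}
\end{remark}

\section{Extension to Dependent Features}\label{sec:dep}

Some assumption on the data is needed. If all the features are copies of one another, ablation hides almost nothing, and the clean problem is no easier than the ablated one. We show that contribution covariances control how much of the gain survives.

\subsection{From Independence to Contribution Covariance}

For contributions $f_j=f_j(x_j)$ and a distribution $R$ on inputs, the Contribution Covariance Penalty of~\cite{LNS}, per data point, is
\[
\mathrm{CCP}_R(f)=-\sum_{j\ne k}\mathrm{cov}_R(f_j,f_k).
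\]
A \emph{reweighting} of $P$ is a distribution proportional to $P(x)\prod_jz_j(x_j)$ with $z_j\ge0$. We say that $P$ has \emph{dependence at most} $\omega\ge1$ if, for all reweightings $R$ and all contributions $f$,
\begin{equation}\label{eq:ccp}
\mathrm{CCP}_R(f)\ge-(\omega-1)\sum_j\var_Rf_j .
\end{equation}
Equivalently, $\var_R(\sum_jf_j)\le\omega\sum_j\var_Rf_j$. In the literature on sampling, this is spectral independence under all external fields~\cite{ALO,AJKPV}.

Independent features have $\omega=1$. Independent blocks of at most $k$ arbitrarily dependent features have $\omega\le k$, by Cauchy--Schwarz. An Ising model whose couplings satisfy $\max_j\sum_k|J_{jk}|\le\alpha<1$ has $\omega\le1/(1-\alpha)$, by Dobrushin's comparison theorem.

We use \eqref{eq:ccp} through the following fact. It is a form of the entropic independence theorem of Anari, Jain, Koehler, Pham and Vuong~\cite{AJKPV}, and we prove it in Appendix~\ref{app:entropy}.

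\begin{lemma}\label{lem:entropy}
Let $P$ have dependence at most $\omega$, and let the mask $T$ have ablation rate $u\in(0,1)$. For every $Q\ll P$, the marginals on $T$ satisfy
\[
\E_T\,\KL(Q_T\|P_T)\le(1-u^\omega)\,\KL(Q\|P).
\]
\end{lemma}

\subsection{From the Tilted Vote to the Nested Vote}

Lemma~\ref{lem:attr} needs independence, so we change the rule. Let $L=\log(1/\eps)$ and $\eta=\sqrt{(\log L)/L}$, with $\eps$ small enough that $0<\eta<\lambda$. Draw the mask in two stages. First draw $T$ with ablation rate $\lambda-\eta$. Then form $S$ by keeping each element of $T$ independently with probability $p/(p+\eta)$, so that $S$ has ablation rate $\lambda$. The \emph{Nested Vote} predicts the label $y$ that minimizes
\[
G_y(x)=\E_T\log\max\{\eps,\ g_y(T,x)\},\qquad\text{where } g_y(T,x)=\E[\ell_{x,y}(S)\mid T].
\]

\begin{theorem}[Altitude Training with Dependent Features]\label{thm:dep}
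Suppose that the features have dependence at most $\omega$ given each topic. If a model has ablated error at most $\eps\le\eps_0(\lambda,\omega)$, its Nested Vote has error at most
\[
\eps^{1/(1-\lambda^\omega)}\exp\big(C_{\lambda,\omega}\sqrt{L\log L}\big).
\]
For every integer $\omega$, no prediction rule guarantees a larger exponent.
\end{theorem}

\begin{proof}
Put $M=2+(8/\eta)\log L$. First we show that two distinct labels $y,y'$ cannot both have a score below $-M$. Suppose that they do. Let $A=\{T:g_y(T,x)\le e^{-M/2}\}$, and define $A'$ in the same way for $y'$. Then $M<-G_y\le M/2+L\Pr(A)$, so $\Pr(A)\ge1/L$. Likewise $\Pr(A')\ge1/L$.

Given $S$, draw $T'$ as a conditionally independent copy of $T$. Since $\ell_{x,y}+\ell_{x,y'}\ge1$,
\begin{equation}\label{eq:up}
\Pr(T\in A,\,T'\in A')\le\E[\mathbf 1_A(T)\ell_{x,y}(S)]+\E[\mathbf 1_{A'}(T')\ell_{x,y'}(S)]\le2e^{-M/2}<L^{-4/\eta}.
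\end{equation}
We have $\Pr(j\in T'\mid j\notin T)=\eta/\lambda$. So $T'$ can be obtained from $T$ by resampling each coordinate independently with probability $1-\rho=\eta/(\lambda(p+\eta))\in[\eta,1]$.

Let $N_\rho$ be this resampling operator. Reverse hypercontractivity~\cite[Corollary 1.11]{MOS} states that $\|N_\rho f\|_q\ge\|f\|_r$ for positive $f$, whenever $q<r<1$ and $\rho\le(1-r)/(1-q)$. Take $r=\eta/2$ and $q=r/(r-1)$. This is allowed because $\rho\le1-\eta\le(1-r)^2$. With the reverse H\"older inequality, it gives $\E[f(T)f'(T')]\ge\|f\|_r\|f'\|_r$, which extends to indicators by continuity. Thus
\[
\Pr(T\in A,\,T'\in A')\ge\big(\Pr(A)\Pr(A')\big)^{2/\eta}\ge L^{-4/\eta},
\]
contradicting \eqref{eq:up}.

Now fix a topic, with feature distribution $P$. The vote can err only on the event $\{G_Y(X)\ge-M\}$. Let its probability be $e^{-\Lambda}>0$, and let $Q$ be $P$ conditioned on it. The function $\tilde g=\max\{\eps,g_Y(T,x)\}$ depends on $x$ only through $x_T$, so the Donsker--Varadhan inequality gives
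\[
\E_Q\log\tilde g\le\KL(Q_T\|P_T)+\log\E_P\,\tilde g .
\]
Average over $T$, and use Lemma~\ref{lem:entropy}, Jensen's inequality and $\E_T\E_P\,\tilde g\le2\eps$. We obtain
\[
-M\le\big(1-(\lambda-\eta)^\omega\big)\Lambda+\log(2\eps).
\]
Since $(\lambda-\eta)^\omega\ge\lambda^\omega-\omega\eta$, it follows that
\[
\Lambda\ge\frac{L-M-\log2}{1-\lambda^\omega+\omega\eta}=\frac{L}{1-\lambda^\omega}-O\big(\sqrt{L\log L}\big).
\]

For optimality, repeat each feature in the proof of Theorem~\ref{thm:lower} $\omega$ times. Let the model count a feature once if any copy is retained. The dependence is at most $\omega$, and each original feature is ablated with probability $\lambda^\omega$. So Theorem~\ref{thm:lower} applies with $\lambda^\omega$ in place of $\lambda$.
\end{proof}

\section{Comparison of Prediction Rules and Ablation Techniques}

We return to features that are independent given the topic.

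\subsection{Prediction Rules}\label{sec:rules}

\textbf{Single forward pass:}
Let $Y$ be a uniform sign and let every feature equal $Y$. Under inverted dropout, take the sign of $\sum_j\phi(x_j)$, where $\phi$ is odd and piecewise linear with $\phi(1/p)=1$ and $\phi(1)=-1$. Under mean ablation, take the sign of $\phi(\sum_jx_j)$, where $\phi$ is odd and piecewise linear, positive on $[1,d-1]$ and negative at $d$. Both are ReLU networks with one hidden layer. Both have ablated error at most $\lambda^d+p^d$, and both misclassify every clean input.

\textbf{Majority vote:}
This rule outputs the most frequent value of $h(x_S)$. We determine its exponent to within one.

\begin{theorem}[Exponent of Majority Vote]\label{thm:maj}
Let $\kappa=\log2/\log(1/\lambda)$ and $k=\lfloor\kappa\rfloor+1$. Let $0<\eps\le e^{-2}$ and $L=\log(1/\eps)$. If the ablated error is at most $\eps$, then majority vote has error at most
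\[
\min\Big\{2\eps,\ \eps^{\kappa}\exp\big(C_\lambda\sqrt{L\log L}\big)\Big\}.
\]
For some data and some model with ablated error at most $\eps$, its error is at least $(\eps/(2k))^k$.
\end{theorem}

\begin{proof}
The vote errs only if at least half of the masks, by probability, are wrong. The bound $2\eps$ is then Markov's inequality. The other upper bound is proved in Appendix~\ref{app:maj}.

For the lower bound, let $k$ features be flags, each raised independently with probability $\eps/(2k)$. Let the other features equal the binary label. The model reads the label from any retained copy, and flips it if it sees a raised flag. Its ablated error is at most $\eps/2+\lambda^{d-k}$, which is at most $\eps$ for large $d$. When all flags are raised, the wrong masks have probability at least $(1-\lambda^k)(1-\lambda^{d-k})$. This exceeds $1/2$ for large $d$, because $\lambda^k<1/2$.
\end{proof}

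\subsection{Ablation Techniques}

Now fix any distribution $\mu$ on nonempty masks, with support $\mathcal S$. The fractional covering number of $F\subseteq\mathcal S$ is
\[
\fc(F)=\min\{w([d]):w\ge0,\ w(S)\ge1\text{ for all }S\in F\}.
\]
Define
\[
\chi(\mu)=\min_{F\subseteq\mathcal S}\ \max\{\fc(F),\ \fc(\mathcal S\setminus F)\}.
\]

\begin{theorem}[Exponent of an Arbitrary Ablation Technique]\label{thm:masks}
There is a rule that turns every model with ablated error at most $\eps$ under $\mu$ into a classifier with error at most $C_\mu\eps^{\chi(\mu)}$. For every $\eps\in(0,1)$, there are data and a model with ablated error at most $\eps$ for which every classifier has error at least $\frac12\eps^{\chi(\mu)}$.
\end{theorem}

\begin{proof}
Predict the label $y$ that minimizes $\fc(\{S\in\mathcal S:h(x_S)\ne y\})$. Let $F$ be the family of wrong masks. If the prediction is wrong, every mask in $\mathcal S\setminus F$ votes against it. So $\fc(\mathcal S\setminus F)\le\fc(F)$, and hence $\fc(F)\ge\chi(\mu)$.

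Fix such an $F$ and a topic. Linear programming duality gives $\alpha_S\ge0$, for $S\in F$, with $\sum_{S\ni j}\alpha_S\le1$ for each $j$ and $\sum_S\alpha_S=\fc(F)$. For such weights, and events $E_S$ determined by $X_S$, Finner's inequality~\cite{Finner} states that $\Pr(\bigcap_SE_S)\le\prod_S\Pr(E_S)^{\alpha_S}$. Each mask is wrong with probability at most $\min\{1,\eps/\mu_{\min}\}$, where $\mu_{\min}=\min_{S\in\mathcal S}\mu(S)$. A union bound over $F$ shows that the error is at most $2^{|\mathcal S|}(\eps/\mu_{\min})^{\chi(\mu)}$.

For the lower bound, let $F$ attain $\chi(\mu)$. Let $w^+$ and $w^-$ be optimal covers of $F$ and $\mathcal S\setminus F$. Let $Y$ be a uniform sign. Independently, feature $j$ is a special symbol $\star$ with probability $\eps^{w_j^Y}$, and otherwise equals $Y$. The model outputs the label if it sees it. If it sees only stars, it outputs $-$ when $S\in F$ and $+$ otherwise. On each topic, every mask is wrong with probability at most $\eps$. The input consisting only of stars has probability at least $\eps^{\chi(\mu)}$ under both labels, which gives the bound.
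\end{proof}

\subsection{Takeaways}

The value that replaces an ablated feature plays no role in these exponents. Mean ablation and inverted dropout impose different penalties on a linear model~\cite{LNS}, but they have the same optimal exponent.

The geometry of the mask does matter. Suppose that a cutout patch cannot hide two opposite corners at once. Take $F$ to be the masks that retain the first corner. Then $F$ and its complement are each covered by one pixel, so $\chi=1$. Retaining one of $k$ disjoint crops has $\fc(F)=|F|$, so $\chi=\lceil k/2\rceil$. Dropout that retains the same fraction of the input has exponent $k$.

\begin{center}
\begin{tabular}{lll}
\toprule
Ablation & Prediction rule & Worst-case exponent\\
\midrule
Dropout & single forward pass & $0$\\
Dropout & majority vote & between $\max\{1,\kappa\}$ and $\lfloor\kappa\rfloor+1$\\
Dropout & Tilted Vote (optimal) & $1/(1-\lambda)$\\
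Dropout, integer dependence $\omega$ & Nested Vote (optimal) & $1/(1-\lambda^\omega)$\\
One of $k$ disjoint crops & optimal & $\lceil k/2\rceil$\\
Cutout & optimal & $1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Attributions were proposed in~\cite{LNS} as a way to carry linear theory over to deep networks. For the error exponent this can be done rigorously. The failures of any model admit an additive attribution, and voting with such attributions recovers the exponent that was known for linear classifiers. Our results are worst-case statements about small errors. We have not optimized the constants or tested the new rules in experiments, and we do not address whether gradient descent reaches a small ablated error. The exact power of the logarithm in Theorem~\ref{thm:main} remains open.

\section{Broader Impact}

This work is theoretical. Its guarantees rest on assumptions about the dependence between features that are hard to verify, so they do not replace evaluation on held-out data.

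\appendix

\section{Learning rate}\label{app:rate}

We prove Corollary~\ref{cor:rate}. Let $R(h)=\E\,\eps_\tau$ and let $\hat R(h)$ be the training error on the augmented data. Put $\Delta=\sup_h(R(h)-2\hat R(h))$.

For $k=1$ the augmented examples are i.i.d. The relative deviation bound of Vapnik and Chervonenkis (see~\cite{BBL}) gives
\[
\Pr\big(n\Delta>C_0(D\log n+u)\big)\le e^{-u}\qquad\text{for all }u>0,
\]
with $C_0$ universal. Hence $\E\,e^{n\Delta/(2C_0)}\le2n^{D/2}$. For general $k$, the variable $\Delta$ is at most an average of $k$ copies of the variable for $k=1$. So the same moment bound holds, by convexity.

For the best model $h^*$, Bernstein's inequality gives $\hat R(h^*)\le2\eps^*+O(\log(2/\delta)/n)$ with probability at least $1-\delta/2$. Apply Markov's inequality to the moment bound. With probability at least $1-\delta$, the trained model $\hat h$ satisfies
\[
R(\hat h)\le2\hat R(h^*)+\Delta=O\Big(\eps^*+\frac{D\log n+\log(1/\delta)}n\Big).
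\]
Finally, $\eps_\tau\le R(\hat h)/\pi$, $K=O(\lambda^{-1}\log n)$ and $e^{-V/2}=n^{-1/p}$. Substituting these in \eqref{eq:main} completes the proof.

\section{Tilted Vote with few masks}\label{app:few}

\begin{proposition}
There is a constant $c=c(\lambda)$ with the following property. Draw $N\ge(2K)^c(d+\log(1/\delta))$ independent masks once, and replace $\E_S$ in \eqref{eq:U} by the average over them. Let $\hat\eps_\tau$ be the ablated error on these masks. With probability at least $1-\delta$, simultaneously for all models and data distributions, \eqref{eq:main} holds with $4K\eps_\tau$ replaced by $(2K)^c\hat\eps_\tau$.
\end{proposition}

For a fixed model, $\hat\eps_\tau$ has mean $\eps_\tau$. So it is at most $\eps_\tau/\delta$ with probability at least $1-\delta$.

\begin{proof}
Let $\varphi(u)=\log(\lambda e^{pu}+pe^{-\lambda u})$, so that $\log\E e^{-\bar v(S)}=\sum_j\varphi(v_j)$ for every $v$. The ratio $\varphi(2u)/\varphi(u)$ is continuous for $u\ne0$. It tends to $4$ at $0$ and to $2$ at $\pm\infty$, so it has a finite supremum $c_0$. Hence
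\begin{equation}\label{eq:double}
\E e^{-2\bar v(S)}\le\big(\E e^{-\bar v(S)}\big)^{c_0}.
\end{equation}

Let $w,w'$ have cost at most $V$. Put $M=\max\{\bar w(S),\bar w'(S)\}$ and $m(t)=\E e^{-tM}$. If $m(1)\le2$, take $t=1$. Otherwise take $t\in(0,1)$ with $m(t)=2$. By convexity, $tw$ and $tw'$ have cost at most $V$. Lemma~\ref{lem:overlap} gives a vector $v=t(sw+(1-s)w')$ with
\[
1\le\E e^{-\bar v(S)}\le Km(t)\le2K .
\]
Since $tM\ge\bar v(S)$, inequality \eqref{eq:double} gives $\E e^{-2tM}\le(2K)^{c_0}$. The Paley--Zygmund inequality now gives
\[
\Pr\big(e^{-tM}\ge m(t)/2\big)\ge\frac{m(t)^2}{4(2K)^{c_0}}\ge(2K)^{-c_0-2}=:\theta .
\]
For either choice of $t$, this event implies $e^{-M}\ge1/(2K)$.

The events $\{e^{-M}\ge1/(2K)\}$ are intersections of two halfspaces, so they form a class of VC dimension $O(d)$. By uniform convergence~\cite{BBL}, $O(\theta^{-2}(d+\log(1/\delta)))$ masks suffice for all of them to have frequency at least $\theta/2$, with probability at least $1-\delta$. In that case the sampled Tilted Losses of any two labels sum to at least $\theta/(4K)$.

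Theorem~\ref{thm:tail} holds for any mask distribution. We apply it to the empirical one, with threshold $\theta/(8K)$. Since $2K\ge8$, all constants can be absorbed into $c$.
\end{proof}

\section{Poisson topic model}\label{app:poisson}

In~\cite{WFWL}, word $i$ of a finite vocabulary has an independent $\mathrm{Poisson}(\theta_i)$ count given the topic. Each occurrence is deleted independently with probability $\lambda$. Let $h$ be any function of the counts, and run the Tilted Vote with one feature per occurrence.

To derive \eqref{eq:main}, take $d$ independent slots. Each holds word $i$ with probability $\theta_i/d$ and is otherwise empty. Ablating slots deletes occurrences independently with probability $\lambda$. An empty slot $j$ multiplies the objective in \eqref{eq:U} by $e^{\varphi(w_j)}\ge1$, so $w_j=0$ is optimal for it. The vote on slots therefore equals the vote on occurrences. As $d\to\infty$, the counts converge to the Poisson counts in total variation, and both sides of \eqref{eq:main} converge.

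\section{Entropy contraction}\label{app:entropy}

We prove Lemma~\ref{lem:entropy}. Let $R$ be a reweighting of $P$. For positive functions $z_j$, define
\[
\Gamma(z)=\log\E_R\prod_jz_j(X_j)^{1/\omega}.
\]
Its second derivative in a direction $v$ is
\[
\omega^{-2}\,\var_{R'}\Big(\sum_jf_j\Big)-\omega^{-1}\sum_j\E_{R'}f_j^2,
\]
where $f_j=v_j/z_j$ and $R'\propto R\prod_jz_j^{1/\omega}$. This is nonpositive by \eqref{eq:ccp}. So $\Gamma$ lies below its tangent at $z=1$:
\[
\Gamma(z)\le\omega^{-1}\sum_j(\E_Rz_j-1).
\]
By continuity the same holds for $z_j\ge0$. Given $Q'\ll R$, take $z_j=Q'_j/R_j$, so that $\Gamma(z)\le0$. The Donsker--Varadhan inequality then gives
\begin{equation}\label{eq:ei}
\sum_j\KL(Q'_j\|R_j)\le\omega\,\KL(Q'\|R).
\end{equation}

Write $I(T)=\KL(Q_T\|P_T)$. Conditioning on $x_T$ is a reweighting. Apply \eqref{eq:ei} to $Q$ and $P$ conditioned on $x_T$, and average over $x_T\sim Q_T$. The chain rule gives
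\[
\sum_{j\notin T}\big(I(T\cup j)-I(T)\big)\le\omega\big(I([d])-I(T)\big).
\]
Let $J(u)=I([d])-\E\,I(T)$, where $T$ has ablation rate $u$. Differentiating,
\[
uJ'(u)=\E\sum_{j\notin T}\big(I(T\cup j)-I(T)\big)\le\omega J(u).
\]
So $J(u)/u^\omega$ is nonincreasing. Hence $J(u)\ge u^\omega J(1)=u^\omega\,\KL(Q\|P)$, which is the claim.

\section{Upper bound for majority vote}\label{app:maj}

We use the sharp form of Feige's inequality due to Fu, Han, Wang, Yan, Zhang and Zhou~\cite{Fu}. The use of such inequalities for fractional covers goes back to~\cite{Alon}. If $\xi_1,\dots,\xi_n$ are independent and nonnegative with mean $1$, and $\gamma\ge1$, then
\[
\Pr\Big(\sum_i\xi_i<n+\gamma\Big)\ge\Big(1-\frac1{n+\gamma}\Big)^n .
\]
Suppose that $\Xi$ is, for every $n$, distributed as a sum of $n$ i.i.d.\ nonnegative variables. Rescaling and letting $n\to\infty$ gives
\begin{equation}\label{eq:feige}
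\Pr(\Xi<t)\ge e^{-\E\Xi/t}\qquad\text{for }t>\E\Xi .
\end{equation}

Fix a topic. Let $e^{-\Lambda}>0$ be the probability that at least half of the masks are wrong, and put $A=\Lambda+2$. Apply Lemma~\ref{lem:attr} with $Q$ equal to $P$ conditioned on this event. Markov's inequality gives $Q(\Psi(w)\le A)\ge2/A$. So some input has an attribution $w$ and a family $F$ of wrong masks with
\[
\Pr(S\in F)\ge\tfrac12,\qquad w([d])=\Lambda,\qquad\Psi(w)\le A,\qquad\E_S\big[\mathbf 1_F\,e^{-w(S)}\big]\le A\eps/2 .
\]

Split $w_j=v_j+r_j$, with $v_j=\max\{w_j-1,0\}$ and $r_j=\min\{w_j,1\}$. Clearly $v_j\le\psi(w_j)$. Also $r_j^2\le e\,\psi(w_j)$. Indeed, $\psi(u)/u^2=\int_0^1(1-s)e^{-su}\,ds$ is decreasing, $\psi(1)=1/e$, and $\psi$ increases on $[1,\infty)$. Hence $v([d])\le A$ and $\sum_jr_j^2\le eA$.

Let $\rho=\log(1/\lambda)$, so that $\rho\ge p$. Realize the mask as $S=\{j:N_j\ge1\}$, with independent $N_j\sim\mathrm{Poisson}(\rho)$. Since $r([d])\le A-v([d])$,
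\[
w(S)\le\Xi+\bar r(S),\qquad\text{where }\Xi=\sum_jv_jN_j+\rho\,\big(A-v([d])\big).
\]
The variable $\Xi$ satisfies \eqref{eq:feige} and has mean $\rho A$. For $t=(A+1)/\kappa>\rho A$ we get
\[
\Pr(\Xi<t)\ge2^{-A/(A+1)}\ge\frac12+\frac1{5A}.
\]
For $u=\sqrt{(e/2)A\log(10A)}$, Hoeffding's inequality gives $\Pr(\bar r(S)>u)\le1/(10A)$. So, with probability at least $1/(10A)$, we have both $S\in F$ and $w(S)\le t+u$. It follows that $A\eps/2\ge e^{-t-u}/(10A)$, that is,
\[
L\le\frac{\Lambda+3}{\kappa}+u+\log(5A^2).
\]
If $\Lambda\ge\kappa L$, there is nothing to prove. Otherwise $A\le\kappa L+2$, and the last display gives $\Lambda\ge\kappa L-C_\lambda\sqrt{L\log L}$. This completes the proof of Theorem~\ref{thm:maj}.

\end{document}
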